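# On the selection of the most productive steady state in multi-stage anaerobic digestion models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a chemostat model of anaerobic digestion with any number of stages, any number of competing strains in each stage, and inhibition of a stage by one of its products. Growth rates are monotone. Removal rates are common within a stage and do not exceed the dilution rate. The inhibitions divide the food web into rooted trees, which we assume to be arranged in a cascade.

We prove that the substrates and the methane flow rate converge along every solution if each tree is a chain, or a star without biomass retention. If moreover all strains are initially present and the inhibited stages have no other product, the limit is the largest methane flow rate over all steady states at that dilution rate, and it is given by an explicit recursion. Without retention, the restriction on the shape is sharp: every other rooted tree carries kinetics for which a positive periodic solution yields an arbitrarily small fraction of this maximum.

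**Keywords.** Anaerobic digestion, Syntrophy, Competitive exclusion, Global convergence, Optimization.

## 1 Introduction

Anaerobic digestion converts organic waste into methane through a sequence of microbial reactions. The operator of a continuous digester chooses the dilution rate, but has little control over which microorganisms settle in the tank. Optimizing over steady states is therefore useful only if the community actually moves to the steady state that has been singled out.

The reference model ADM1 [2] is too large for a complete analysis, and most rigorous results concern reductions such as the two-stage model AM2 [6], whose steady states are classified in [5]. For AM2, Bayen and Gajardo [3] proved that the best steady state can require the washout of the acidogens. A similar effect had been seen numerically in a three-stage model [21]; see also [13]. The analysis in [3] starts from the observation that, at a fixed dilution rate, coexistence is more productive than washout whenever both are possible. An extinction then pays only because it allows a faster flow.

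Real digesters have two features that AM2 lacks. Each reaction is performed by a guild of competing strains. Moreover, several guilds are inhibited by their own product and depend on another guild to remove it, a relationship called syntrophy. The ranking of the strains in one guild then depends on the state of the others, and the classical competitive exclusion principle [1, 19] does not apply. It is not clear that such a community settles at all, or that it settles where production is highest.

The global results that we know of for digestion models have one population per reaction. They cover a syntrophic pair removed at the dilution rate [7, 14], a model with four populations [20], and a two-stage model without feedback [11]. For a syntrophic pair with other removal rates, local stability is studied in [8, 15]. Oscillations occur in a three-tiered web where hydrogen also feeds the first population [16]. They can even occur on a single substrate when the competitors have different removal rates [17].

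In this work, the numbers of guilds and strains are arbitrary. Under the monotonicity and cascade assumptions of Section 2, we obtain three results.

- The digester converges if each of its syntrophic modules is a chain, with or without biomass retention, or a star without retention (Theorem 3.1). A star describes several acetogenic guilds that share one hydrogen pool.
- If, in addition, inhibited guilds have no other product, an inoculum containing all strains reaches the largest steady methane flow rate at the given dilution rate (Theorem 4.1 and Corollary 4.1).
- Without retention, chains and stars are the only trees for which convergence holds for all guilds and kinetics (Theorem 5.1).

The convergence proofs for chains and stars use a nonnegative term in the second derivative of the biomass of a guild, analogous to the variance in Fisher's theorem of natural selection [9]. Following the signs of velocities is a classical method for tridiagonal cooperative systems [18], although our system is not cooperative. As in [17], the oscillations use specially designed kinetics, but our construction is different.

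Section 2 introduces the model, and Section 3 treats its steady states and their attractivity. Section 4 is devoted to the optimization problem. Section 5 contains an example and the counterexamples, and Section 6 concludes.

## 2 Multi-stage anaerobic digestion model

There are $n$ substrates, with concentrations $s_i$ and input concentrations $a_i\ge0$. Substrate $i$ is consumed by a finite nonempty guild $G_i$ of strains, the guilds being disjoint. Each unit consumed releases $c_{ij}\ge 0$ units of substrate $j>i$ and $\gamma_i\ge0$ units of methane. Guild $i$ may be inhibited by one of its products, denoted by $\pi(i)$. If it is not inhibited, we set $\pi(i)=0$, with the convention $s_0=0$.

For a constant dilution rate $D>0$, the model is

$$
\begin{cases}
\dot x_e=\big(\mu_e(s_i,s_{\pi(i)})-d_i\big)x_e, & e\in G_i,\\[2pt]
\dot s_j=D(a_j-s_j)-v_j+\sum_{i<j}c_{ij}v_i, & 1\le j\le n,
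\end{cases}
\tag{2.1}
$$

where

$$
v_i=\sum_{e\in G_i}\mu_e(s_i,s_{\pi(i)})\,x_e,\qquad d_i=\alpha_iD,\qquad \alpha_i\in(0,1].
$$

The case $\alpha_i<1$ represents biomass retention. The methane flow rate is $q_M=\sum_i\gamma_iv_i$.

The arcs $i\to\pi(i)$ with $\pi(i)\ne0$ form a forest, whose components we call *modules*. Each module has one uninhibited guild, its *root*. If $\pi(i)=j\neq0$, we call $i$ a *child* of $j$. A module is a *chain* if no guild has two children. It is a *star* if every guild other than the root is a child of the root.

The next two assumptions are in force throughout.

**Assumption 2.1.** For $e\in G_i$, the function $\mu_e:[0,\infty)^2\to[0,\infty)$ is $C^1$, satisfies $\mu_e(0,\cdot)=0$, and is strictly increasing in its first argument. If $\pi(i)\neq0$, it is strictly decreasing in its second argument whenever the first is positive.

**Assumption 2.2.** Each module is a set of consecutive indices. For $i,j$ in the same module, $c_{ij}=1$ if $j=\pi(i)$, and $c_{ij}=0$ otherwise.

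Thus transfers from a module to later modules are unrestricted.

**Remark 2.1.** The value $c_{i\pi(i)}=1$ is a choice of units. Strain-dependent biomass yields are absorbed by rescaling $x_e$. For fixed $D$, a mortality rate common to a guild can be included in $d_i$, provided that $d_i\le D$.

**Example 2.1.**

(a) AM2 with increasing kinetics has two modules, each with one guild. Haldane kinetics are discussed in Remark 3.1.

(b) A syntrophic pair is a chain of length two.

(c) Let sugar and amino acid fermenters feed three guilds that degrade long-chain fatty acids, butyrate and propionate. These three guilds release acetate and hydrogen, and are inhibited by hydrogen. Together with the hydrogen consumers they form a star. The acetate consumers form a last module. This is the conversion scheme of ADM1 without valerate. Hydrolysis, decay and physico-chemical effects are not represented.

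### 2.1 Reduction of the model

The nonnegative orthant is forward invariant. Choose weights $\beta_i>0$ such that $\beta_i':=\beta_i-\sum_jc_{ij}\beta_j>0$, and put $X_i=\sum_{e\in G_i}x_e$. The function $L=\sum_i(\beta_is_i+\beta_i'X_i)$ satisfies

$$\dot L\le D\sum_i\beta_ia_i-(\min_i d_i)L,$$

so all solutions are bounded for $t\ge0$.

Define $y$ and $z$ by the triangular relations

$$
s_j=a_j+\sum_{i<j}c_{ij}y_i-y_j,\qquad z_i=X_i-y_i. \tag{2.2}
$$

The substrate equations are equivalent to $\dot y_i=v_i-Dy_i$. Since $v_i=\dot X_i+d_iX_i$, we get

$$
\dot z_i=(D-d_i)y_i-d_iz_i. \tag{2.3}
$$

At a steady state, $y_i=\alpha_iX_i$ and $q_M=D\sum_i\gamma_iy_i$.

A set is called *invariant* if it is a union of complete orbits. If $\alpha_i=1$, then (2.3) gives $y_i=X_i$ on every compact invariant set.

Finally, let $r_e=\mu_e(s_i,s_{\pi(i)})-d_i$. Differentiating $\dot X_i=\sum_e r_ex_e$ gives

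$$
\ddot X_i=F_i+A_i\,\dot s_i-B_i\,\dot s_{\pi(i)},\qquad F_i=\sum_{e\in G_i}x_er_e^2. \tag{2.4}
$$

Here $A_i=\sum_ex_e\partial_1\mu_e\ge0$ and $B_i=-\sum_ex_e\partial_2\mu_e\ge0$, with $B_i:=0$ for a root. Note that $F_i=0$ if and only if $\dot x_e=0$ for all $e\in G_i$.

## 3 Steady states and stability results

Let $S$ be a set of strains. A state is *supported by $S$* if $x_e=0$ for $e\notin S$. A steady state supported by $S$ is *$S$-saturated* if $r_e\le0$ for all $e\in S$, that is, if no strain of $S$ can invade it.

**Lemma 3.1.** *Suppose that there is a single module. For every $S$ there exists an $S$-saturated steady state, and all such states have the same vectors $y^S$ and $s^S$. Every steady state supported by $S$ satisfies $y_n\le y_n^S$ and, for $i<n$,*

$$
y_i>y_i^S\ \Longrightarrow\ s_{\pi(i)}<s^S_{\pi(i)}. \tag{3.1}
$$

*Proof.* Regard $s$ as a function of $y$ and put

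$$m_i(y)=\max_{e\in S\cap G_i}\mu_e(s_i^+,s_{\pi(i)}^+)-d_i,$$

an empty maximum being $0$. Fix $C>\sum_ja_j$. By Brouwer's theorem, the map $y\mapsto\big(\min\{C,(y_i+m_i(y))^+\}\big)_i$ has a fixed point in $[0,C]^n$.

At this point, $y_i>0$ implies $m_i\ge0$ and hence $s_i>0$, while $y_i=0$ implies $s_i\ge0$. Since $y_i$ is the sum of $a_j-s_j$ over the subtree rooted at $i$, we have $y_i<C$. Therefore $m_i\le0$ and $y_im_i=0$ for all $i$. Giving the biomass $y_i/\alpha_i$ to a maximizing strain yields an $S$-saturated steady state. Denote its vectors by $y^S,s^S$.

We prove (3.1) by induction on $i$. Suppose that $y_i>y_i^S$. If $s_i\ge s_i^S$, then $y_k\le y_k^S$ for every child $k$ of $i$, and (2.2) gives $s_i<s_i^S$, a contradiction. Hence $s_i<s_i^S$. As $y_i>0$, some $e\in S\cap G_i$ satisfies

$$\mu_e(s_i,s_{\pi(i)})=d_i\ge\mu_e(s_i^S,s^S_{\pi(i)})>\mu_e(s_i,s^S_{\pi(i)}).$$

This is impossible for $i=n$, and it gives (3.1) for $i<n$.

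If both steady states are saturated, these conclusions hold in both directions, so $y_n=y_n^S$. Suppose that $y_j=y_j^S$. By (3.1) and (2.2), neither $s_j>s_j^S$ nor $s_j<s_j^S$ is possible. Then (3.1) gives $y_k=y_k^S$ for the children $k$ of $j$. Uniqueness follows by induction from the root. ∎

With several modules, we apply the lemma to each in turn, with inputs $a_j+\sum c_{ij}y_i^S$, the sum being over earlier modules. This defines $y^S$ and $s^S$ for the whole web. Every steady state is saturated for its own support, so *$y$ takes finitely many values on the set of steady states*.

**Theorem 3.1.** *Suppose that each module is of one of the following types:*

1. *a chain;*
2. *a star in which $\alpha_i=1$ for all guilds;*
3. *any tree in which the $\alpha_i$ are equal and each guild other than the root has one strain.*

*Consider a nonnegative solution of (2.1), and let $S=\{e:x_e(0)>0\}$. Then, as $t\to\infty$,*

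$$s(t)\to s^S,\qquad X_i(t)\to y_i^S/\alpha_i,\qquad q_M(t)\to D\sum_i\gamma_iy_i^S.$$

*Moreover, $x_e(t)\to0$ for every $e\in G_i$ with $\mu_e(s_i^S,s^S_{\pi(i)})<d_i$.*

No genericity is assumed, and ties between strains are allowed.

A nonempty compact invariant set $\Omega$ is *(internally) chain transitive* if, for all $\varepsilon,T>0$, any two of its points can be joined by finitely many orbit segments in $\Omega$ of duration at least $T$, with jumps smaller than $\varepsilon$. Such a set is connected. We use three standard facts [4, 10, 12].

- **(F1)** The forward limit set of a bounded solution of an asymptotically autonomous equation is chain transitive for the limit equation. The backward limit set of a bounded complete orbit of an autonomous equation is also chain transitive.
- **(F2)** Let $\Omega$ be chain transitive. Suppose that a continuous function on $\Omega$ is strictly decreasing along nonstationary orbits and takes finitely many values on steady states. Then $\Omega$ consists of steady states.
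- **(F3)** (Butler–McGehee lemma.) Let $\Omega$ be chain transitive. Let $M\subsetneq\Omega$ be nonempty and compact, and suppose that it is the largest invariant subset of one of its neighborhoods in $\Omega$. Then some orbit in $\Omega\setminus M$ has its forward limit set in $M$.

In Sections 3.1–3.3, the system consists of a single module with root $n$.

### 3.1 Chains

**Proposition 3.1.** *For a chain, $\dot y_i\ge0$ for all $i$ on every compact invariant set $K$, and $\sum_i\dot y_i>0$ on $K$ except at steady states. Consequently, every chain transitive set consists of steady states.*

*Proof.* Here $\pi(i)=i+1$ for $i<n$. With $y_0=y_{n+1}=0$, equation (2.4) becomes

$$
\ddot y_i=F_i+A_i(\dot y_{i-1}-\dot y_i)+B_i(\dot y_{i+1}-\dot y_i)-\ddot z_i. \tag{3.2}
$$

Let $\kappa$ be the minimum of $\dot y_i$ over $K$ and $1\le i\le n$. There is nothing to prove if $\kappa>0$. Otherwise, consider any index $i$ and any orbit in $K$ with $\dot y_i(0)=\kappa$. Then $\ddot y_i(0)=0$.

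Differentiating (2.3) gives $\ddot z_i=(D-d_i)\dot y_i-d_i\dot z_i$. Since $\dot z_i$ is bounded on $\mathbb R$ and $d_i\le D$,

$$
d_i\dot z_i(0)=(D-d_i)\int_{-\infty}^0d_ie^{d_it}\,\dot y_i(t)\,dt\ \ge\ (D-d_i)\kappa .
$$

Thus $\ddot z_i(0)\le0$. All four terms on the right of (3.2) are therefore nonnegative at $t=0$, so all of them vanish.

From $F_i=0$ we get $\dot X_i=0$, that is, $\dot z_i=-\kappa$. Then $0=\ddot z_i=D\kappa$. Hence $\kappa=0$, and the same argument shows that $F_i=0$ at every point of $K$ where $\dot y_i=0$. A point of $K$ where $\sum_i\dot y_i=0$ is thus a steady state. The last assertion follows from (F2), applied to $-\sum_iy_i$. ∎

### 3.2 Stars

We now consider a star with all $\alpha_i=1$, and write $h=s_n$. On compact invariant sets,

$$
s_i=a_i-X_i\quad(i<n),\qquad h=a_n+\sum_{i<n}X_i-X_n. \tag{3.3}
$$

The guilds $i<n$ hinder each other through $h$, so the signs used in (3.2) are lost. We look instead at the minimum of $h$.

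**Lemma 3.2.** *The minimum of $h$ over a nonempty compact invariant set is attained only at steady states.*

*Proof.* Take an orbit in the set along which the minimum is attained at $t=0$. Then $\dot h(0)=0$. For $e\in G_n$ we have $r_e(t)\ge r_e(0)$ for all $t$, so boundedness forces $\dot x_e(0)\le0$.

We claim that, for $i<n$, $F_i(0)>0$ implies $\dot X_i(0)>0$. Suppose instead that $F_i(0)>0$ and $\dot X_i(0)\le0$. Then $X_i(t)>X_i(0)$ for small $t<0$. This is clear if $\dot X_i(0)<0$. If $\dot X_i(0)=0$, it follows from (2.4), which gives $\ddot X_i(0)=F_i(0)>0$.

Let $(t_0,0)$ be the maximal interval on which $X_i(t)>X_i(0)$. There, $s_i(t)<s_i(0)$ and $h(t)\ge h(0)$, so $r_e(t)\le r_e(0)$ for all $e\in G_i$. Integrating backward gives

$$
X_i(t)\ge\psi(t):=\sum_{e\in G_i}x_e(0)\exp\big(r_e(0)\,t\big),\qquad t_0<t<0 .
$$

The function $\psi$ is strictly convex, with $\psi(0)=X_i(0)$ and $\psi'(0)\le0$. Hence $\psi(t)>X_i(0)$ for all $t<0$, and $\psi(t)\to\infty$ as $t\to-\infty$. The first property excludes a finite $t_0$, and the second excludes $t_0=-\infty$. This proves the claim.

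In the identity

$$0=\dot h(0)=\sum_{i<n}\dot X_i(0)+\sum_{e\in G_n}\big(-\dot x_e(0)\big),$$

all terms are now nonnegative, hence zero. By the claim, $\dot x_e(0)=0$ for every strain, and (3.3) gives $\dot s(0)=0$. ∎

**Lemma 3.3.** *Let $K$ be a compact invariant set supported by $S$. If all steady states in $K$ satisfy $y=y^S$, then $K$ consists of steady states.*

*Proof.* By Lemma 3.2, $h\ge h^S$ on $K$. If $i<n$ and $X_i>y_i^S$ at a point of $K$, then $r_e<0$ for all $e\in S\cap G_i$, so $\dot X_i<0$. Considering a maximum point of $X_i$, we obtain $X_i\le y_i^S$ on $K$.

Let $W$ be the total biomass of the strains $e\in G_n$ with $\mu_e(h^S,0)=D$. It is nondecreasing along orbits in $K$. By Lemma 3.2, the backward limit set of such an orbit contains a steady state, and there $W=y_n^S$. Hence $X_n\ge W\ge y_n^S$ on $K$.

Now (3.3) gives $h\le h^S$. Every point of $K$ therefore minimizes $h$, and Lemma 3.2 applies. ∎

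**Proposition 3.2.** *For a star with all $\alpha_i=1$, every chain transitive set $\Omega$ consists of steady states.*

*Proof.* Call the pair $(y_n,h)$ the *rank* of a steady state, and order ranks lexicographically. We first note that

$$
\text{a steady state supported by $S$ with $y\ne y^S$ has rank less than $(y_n^S,h^S)$.} \tag{3.4}
$$

Indeed, $y_n\le y_n^S$ by Lemma 3.1. If $y_n=y_n^S$ and $h\ge h^S$, then (3.1) gives $y_i\le y_i^S$ for all $i<n$, and (3.3) forces $y=y^S$.

Let $S$ be the set of strains that do not vanish identically on $\Omega$. We argue by induction on $|S|$, the case $S=\emptyset$ being clear from (3.3).

By Lemma 3.2, $\Omega$ contains steady states. Choose one of least rank, with vectors $\bar y,\bar s$. If $\bar y=y^S$, then (3.4) and Lemma 3.3 give the result. Assume that $\bar y\ne y^S$, and let $M$ be the set of steady states in $\Omega$ with $y=\bar y$. Suppose, for a contradiction, that $M\ne\Omega$.

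The set $M$ is isolated. To see this, let $K$ be the largest invariant subset of $\Omega\cap\{|y-\bar y|\le\delta\}$, and let $S_0$ be the set of strains with $r_e=0$ at $\bar s$. For small $\delta$, every other strain has $r_e$ bounded away from zero on $K$, so it vanishes on $K$. Also, all steady states in $K$ then satisfy $y=\bar y=y^{S_0}$. Lemma 3.3 gives $K=M$.

By (F3), some orbit $\mathcal O\subset\Omega\setminus M$ has its forward limit set in $M$. Let $S'\subset S$ be its support. Since $\mathcal O$ is bounded, $r_e\le0$ at $\bar s$ for all $e\in S'$. Hence $\bar y=y^{S'}$, and so $S'\ne S$.

By (F1) and the induction hypothesis, the backward limit set of $\mathcal O$ consists of steady states. By (3.4) for $S'$ and the choice of $\bar y$, these belong to $M$. Lemma 3.3, applied to the closure of $\mathcal O$, shows that $\mathcal O$ is a steady state. It then lies in $M$, a contradiction. ∎

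### 3.3 Trees with one strain in each inhibited guild

The Lyapunov function below is modeled on the energy of a nonlinear resistor–capacitor network.

**Proposition 3.3.** *For a module of type 3, every chain transitive set $\Omega$ consists of steady states.*

*Proof.* Write $\alpha_i=\alpha$ and $d=\alpha D$, and choose $R>0$ with $s_i\le R$ on $\Omega$.

For $i<n$, let $e$ be the strain of $G_i$. The equation $\mu_e(\sigma,\eta)+(\sigma-R)^+=d$ defines a continuous, strictly increasing function $\sigma=\phi_i(\eta)$ on $[0,R]$. Extend it to an increasing homeomorphism of $\mathbb R$. Set $p_n=\mathrm{id}$ and $p_i=p_{\pi(i)}\circ\phi_i^{-1}$. On $\Omega$, the rate $r_e$ then has the sign of $p_i(s_i)-p_{\pi(i)}(s_{\pi(i)})$. Similarly, for each $e\in G_n$ there is a number $\lambda_e$ such that $r_e$ has the sign of $s_n-\lambda_e$.

Suppose first that $\alpha<1$, and put

$$
J_j=\sum_{\pi(i)=j}\dot X_i-\dot X_j,\qquad
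\tilde s_j=a_j+\frac{\alpha}{1-\alpha}\Big(\sum_{\pi(i)=j}z_i-z_j\Big).
$$

By (2.2) and (2.3),

$$\dot s_j=J_j-(1-\alpha)D(s_j-\tilde s_j),\qquad \dot{\tilde s}_j=\alpha D(s_j-\tilde s_j).$$

Let $P_j$ be a primitive of $p_j$, and define

$$
V=\sum_j\Big(P_j(s_j)+\frac{1-\alpha}{\alpha}P_j(\tilde s_j)\Big)+\sum_{e\in G_n}\lambda_ex_e .
$$

Then

$$
\begin{aligned}
-\dot V={}&\sum_{i<n}\big(p_i(s_i)-p_{\pi(i)}(s_{\pi(i)})\big)\dot X_i+\sum_{e\in G_n}(s_n-\lambda_e)\dot x_e\\
&+(1-\alpha)D\sum_j\big(p_j(s_j)-p_j(\tilde s_j)\big)(s_j-\tilde s_j).
\end{aligned}
$$

If $\alpha=1$, then $\dot s_j=J_j$ on $\Omega$, and the same formulas hold without the terms containing $\tilde s$.

All terms are nonnegative on $\Omega$, and they vanish together only at steady states. At a steady state, $\tilde s=s$ and $\sum_e\lambda_ex_e=s_ny_n/\alpha$, so $V$ takes finitely many values there. Now (F2) applies. ∎

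*Proof of Theorem 3.1.* We treat the modules in order. Suppose that $v_i(t)\to Dy_i^S$ for all guilds of earlier modules. The equations of the current module are then asymptotically autonomous. Their limit is a single module with inputs $a_j+\sum c_{ij}y_i^S$.

By (F1) and Propositions 3.1–3.3, the forward limit set consists of steady states supported by $S$. It is connected, and steady states have finitely many substrate vectors, so the substrates of the module converge. For $e\in S$, the function $x_e$ is positive and bounded, so $\lim r_e\le0$. The limit states are therefore $S$-saturated.

Lemma 3.1 now gives $s_i\to s_i^S$, $X_i\to y_i^S/\alpha_i$ and $v_i\to Dy_i^S$ in this module. Strains with $\lim r_e<0$ decay exponentially. ∎

**Remark 3.1.** Let guild $j$ form a module by itself, with limiting input $b$, and allow it Haldane kinetics. Suppose that for each $e\in G_j$ there is $\lambda_e$ such that $\mu_e(\sigma,0)-d_j$ has the sign of $\sigma-\lambda_e$ on $[0,b]$. Since $s_j\le b$ on compact invariant sets, the proof of Proposition 3.3 is unchanged. The theorem then holds with $s_j^S=\min\{b,\min_{e\in S\cap G_j}\lambda_e\}$. Without the sign condition, bistability occurs already in AM2 [5].

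## 4 Steady state optimization

When $S$ contains all strains, we write $y^*$ and $s^*$ for $y^S$ and $s^S$, and we put $q^*(D)=D\sum_i\gamma_iy_i^*$. We first compare $q^*(D)$ with the production of the other steady states.

The break-even concentration of guild $i$ at inhibitor level $\eta$ is

$$
\varphi_i(\eta)=\inf\Big\{\sigma\ge0:\ \max_{e\in G_i}\mu_e(\sigma,\eta)\ge\alpha_iD\Big\},
$$

with $\inf\emptyset=\infty$ and $\varphi_i(\infty)=\infty$. It is nondecreasing in $\eta$ and in $D$. With $\ell_0=0$, define

$$
\ell_i=\varphi_i(\ell_{\pi(i)}),\qquad
\hat y_j=\Big(a_j+\sum_{i<j}c_{ij}\hat y_i-\ell_j\Big)^+,\qquad
Q(D)=D\sum_i\gamma_i\hat y_i. \tag{4.1}
$$

The $\ell_i$ are computed for decreasing $i$, and then the $\hat y_j$ for increasing $j$.

At a steady state, guild $i$ is *stalled* if it is present while one of the guilds $\pi(i),\pi(\pi(i)),\dots$ of its module is absent. The steady state is *regular* if every stalled guild $i$ satisfies

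$$
\gamma_i=0\quad\text{and}\quad c_{ij}=0\ \text{ for } j\ne\pi(i). \tag{4.2}
$$

**Theorem 4.1.** *One has $y^*\ge\hat y$, and every regular steady state satisfies*

$$q_M\le Q(D)\le q^*(D).$$

*If $\hat y_j>0$ for every inhibiting substrate $j$, or if (4.2) holds for every inhibited guild, then $q^*(D)=Q(D)$.*

*Proof.* Saturation gives $s_i^*\le\varphi_i(s^*_{\pi(i)})$, so $s_i^*\le\ell_i$ by induction from the roots. Then (2.2) and $y^*\ge0$ give $y_j^*\ge\hat y_j$ by induction on $j$. Hence $Q(D)\le q^*(D)$.

Now consider a regular steady state. Put $\tilde y_i=0$ for stalled guilds and $\tilde y_i=y_i$ otherwise. Suppose that $\tilde y_j>0$. Each guild $i$ on the path from $j$ to its root is present, so it satisfies $s_i\ge\varphi_i(s_{\pi(i)})$. Hence $s_j\ge\ell_j$.

No guild $i$ with $c_{ij}>0$ is stalled. This follows from the definition if $j=\pi(i)$, and from regularity otherwise. Therefore

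$$\tilde y_j\le a_j+\sum_{i<j}c_{ij}\tilde y_i-\ell_j.$$

By induction, $\tilde y\le\hat y$. Since stalled guilds release no methane, $q_M=D\sum_i\gamma_i\tilde y_i\le Q(D)$.

Under either of the last two hypotheses, the saturated steady states are regular, which gives the equality. ∎

In Example 2.1(c), the first of these hypotheses only concerns the hydrogen consumers. Under the second, all steady states are regular, and Theorem 3.1 gives the following.

**Corollary 4.1.** *Assume the hypotheses of Theorem 3.1, and suppose that (4.2) holds for every inhibited guild. Along every solution, $q_M(t)$ converges to a limit that is at most $Q(D)$. If all strains are initially present, the limit equals $Q(D)$, which is the maximum of $q_M$ over all steady states at this dilution rate.*

In this setting, leaving a strain out of the inoculum never improves the long-run production. It remains to choose $D$.

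We do this for *single-product webs*: each guild $i<n$ releases exactly one substrate, with coefficient $1$, and $q_M=v_n$. The product may or may not be inhibiting. Unfolding (4.1) gives

$$
Q(D)=\max_T\ D\sum_{i\in T}\big(a_i-\ell_i(D)\big), \tag{4.3}
$$

where $T$ ranges over the sets of guilds, possibly empty, that contain the product of each of their elements $i<n$. For AM2, the two nonempty sets give, up to normalization, the functions $g_1$ and $g_2$ of [3].

Call guild $k$ *productive* at $D$ if $y_i^*>0$ for every guild $i$ on the path of products from $k$ to $n$, both ends included.

**Proposition 4.1.** *Consider a single-product web, and fix $a_1,\dots,a_{n-1}$ and $k<n$. For each $a_n>0$, the function $Q$ attains its maximum. There is $\tau_k\in[0,\infty]$ such that guild $k$ is productive at every optimal dilution rate if $0<a_n<\tau_k$, and at none if $a_n>\tau_k$.*

*Let $I_k$ be the set of $D>0$ such that $\hat y_i>0$ for all $i<n$ on the path from $k$ to $n$. Then $\tau_k<\infty$ if and only if $\ell_n(D_0)<\infty$ for some positive $D_0\notin I_k$.*

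*Proof.* We have $Q(D)\le D\sum_ia_i$. Also, $Q$ is positive for small $D$ and zero for large $D$. The steady states with $D$ in a compact subset of $(0,\infty)$ form a compact set, and $Q(D)$ is the largest steady production at $D$. Hence the maximum is attained.

The inequalities $\tilde y\le\hat y\le y^*$ from the previous proof, applied to a saturated state, show that $k$ is productive if and only if $\hat y_i>0$ along its path. At an optimal $D$, this means that $D\in I_k$. The set $I_k$ does not depend on $a_n$. It is an initial interval of $(0,\infty)$, because each $\hat y_i$ is nonincreasing in $D$.

The optimal rates maximize $D(a_n+H(D))$, where $H=\sum_ic_{in}\hat y_i-\ell_n$ does not depend on $a_n$. Let $D$ and $D'$ be optimal for $a_n$ and $a_n'>a_n$. Adding the two optimality inequalities gives $(a_n'-a_n)(D'-D)\ge0$. We may therefore take for $\tau_k$ the infimum of those $a_n>0$ for which some optimal rate lies outside $I_k$.

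If $\tau_k<\infty$, such a rate serves as $D_0$. Conversely, given $D_0$, strict monotonicity of the kinetics gives $D_1>D_0$ with $\ell_n(D_1)<\infty$. For large $a_n$,

$$D_1(a_n+H(D_1))>D_0\sum_ia_i,$$

so every optimal rate exceeds $D_0$. ∎

## 5 Examples and counterexamples

### 5.1 A syntrophic pair

Let $n=2$, $\pi(1)=2$, $\alpha_1=\alpha_2=1$, $q_M=v_2$ and $a_1=2$. Give the methanogens the growth rate $s_2$. Give the first guild two strains, with growth rates $s_1/(1+s_2)$ and $2s_1/(1+4s_2)$. Then

$$\ell_2=D,\qquad \ell_1=D\min\{1+D,\ \tfrac12+2D\},\qquad I_1=(0,1).$$

For $a_2>2$, the optimum is found by comparing the maximum of $D(2+a_2-2D-D^2)$ on $[\frac12,1]$ with the maximum $a_2^2/4$ of $D(a_2-D)$. Slope tests at $D=1$, as in [3, Proposition 4.4], decide only the cases $a_2\le2$ and $a_2\ge5$. Equating the two maxima gives $\tau_1\approx2.94$. At this input, the optimal dilution rate jumps from about $0.78$ to about $1.47$, and the first guild is washed out.

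### 5.2 Trees other than chains and stars

**Theorem 5.1.** *Fix a rooted tree that is neither a chain nor a star, and regard it as a single module with all $\alpha_i=1$ and $q_M=v_n$. Let $D>0$ and $\nu>0$. There are inputs $a_i$, finite guilds and kinetics satisfying Assumption 2.1 for which (2.1) has a nonconstant periodic solution with all components positive and with mean methane flow rate less than $\nu\,q^*(D)$.*

We first show that, in a suitable periodic environment, a guild with enough strains can follow any prescribed total biomass.

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and let a bar denote the mean over $\mathbb T$. A smooth function on $\mathbb T$ is *unimodal* if it has exactly two critical points, both nondegenerate. A smooth curve $(\sigma,\eta):\mathbb T\to\mathbb R^2$ is *admissible* if:

- $\sigma$ and $\eta$ are unimodal;
- at every time, $\sigma'<0$ or $\eta'>0$;
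- all self-intersections are transversal.

Such a curve is an immersion with finitely many double points and no triple point. Admissibility persists under smooth $C^2$-small perturbations.

A *profile* is a positive function $x\in C^2(\mathbb T)$ satisfying $x'=\rho(\sigma,\eta)\,x$ for some $\rho\in C^1(\mathbb R^2)$ with $\partial_1\rho>0>\partial_2\rho$.

**Lemma 5.1.** *Along an admissible curve, every smooth positive function $X$ on $\mathbb T$ is a finite sum of profiles.*

*Proof.* Let $\mathcal C$ be the convex cone of finite sums of profiles.

*Step 1: the $C^2$-closure of $\mathcal C$ contains all positive $C^2$ functions.* Let $I=\{\eta'>0\}$. For $\tau\in I$, put

$$\rho_\tau(\xi)=-\int_0^{\xi-\eta(\tau)}\exp(\kappa\zeta)\,d\zeta.$$

The mean of $\rho_\tau(\eta(\cdot))$ has a negative derivative with respect to $\kappa$. It tends to $\mp\infty$ as $\kappa\to\pm\infty$, because $\eta-\eta(\tau)$ takes both signs. So it vanishes for a unique $\kappa=\kappa(\tau)$, which depends smoothly on $\tau$. With this choice,

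$$\Phi(\tau,t)=\int_\tau^t\rho_\tau(\eta(t'))\,dt'$$

is periodic in $t$. Its critical points in $t$ are the two times at which $\eta=\eta(\tau)$. Hence it has a unique maximum, equal to $0$, at $t=\tau$, where $\partial_t^2\Phi=-\eta'(\tau)$.

For $N>0$, the function $\exp(N\Phi(\tau,\cdot))$ is a $C^2$-limit of profiles: add $\varepsilon(\sigma-\bar\sigma)$ to its growth rate and let $\varepsilon\downarrow0$.

Let $c\ge0$ be smooth with compact support in $I$. By Riemann sums, the closure of $\mathcal C$ contains

$$
c_N(t)=\int_Ic(\tau)\sqrt{\frac{N\eta'(\tau)}{2\pi}}\ \exp\big(N\Phi(\tau,t)\big)\,d\tau .
$$

We claim that $c_N\to c$ in $C^2$. Split the integral with a smooth cutoff in $\tau-t$. The part away from the diagonal is exponentially small, together with its derivatives. Near the diagonal, $\Phi=-\frac12(t-\tau)^2\Psi(\tau,t)$, where $\Psi$ is smooth and positive and $\Psi(t,t)=\eta'(t)$. After the substitution $\tau=t+\zeta/\sqrt N$, the integrand and its first two $t$-derivatives are dominated by a fixed Gaussian function of $\zeta$. They converge uniformly in $t$ for each $\zeta$, which proves the claim.

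The same argument applies on $\{\sigma'<0\}$, with $(-\eta,-\sigma)$ in place of $(\sigma,\eta)$. The two arcs cover $\mathbb T$. A partition of unity and the density of smooth functions complete the step.

*Step 2: absorbing a remainder.* Let $x_0<X$ be a profile with growth rate $\sigma-\bar\sigma-(\eta-\bar\eta)$. Let $\Lambda:C^2(\mathbb T)\to\mathbb R^m$ record the value and the first derivative at every preimage of a double point. This map is onto.

We claim that $x_0+\omega$ is a profile whenever $\Lambda\omega=0$ and $\omega$ is small in $C^2$. The function

$$r=\frac{(x_0+\omega)'}{x_0+\omega}-\frac{x_0'}{x_0}$$

is small in $C^1$ and vanishes at the preimages of the double points. It therefore extends from the curve to a $C^1$-small function on $\mathbb R^2$. Indeed, near a simple point, straighten the curve and extend $r$ independently of the transverse coordinate. Near a double point, take the two branches as coordinate axes and add the two extensions. Then patch with a fixed partition of unity. Adding this extension to the growth rate of $x_0$ preserves the signs of the partial derivatives, which proves the claim.

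*Step 3: exact representation.* In a small ball of $C^2(\mathbb T)$ centered at $X-x_0$, choose $m+1$ functions whose images under $\Lambda$ span a simplex with $\Lambda(X-x_0)$ in its interior. By Step 1, they can be taken in $\mathcal C$. Some convex combination $Z\in\mathcal C$ of them satisfies $\Lambda Z=\Lambda(X-x_0)$ and lies in the ball. By Step 2, $X-Z$ is a profile. ∎

**Lemma 5.2.** *There are $B>0$ and smooth functions $f,u,w$ on $\mathbb T$, with zero means, such that $g=f+u+w$ satisfies $g'=-Bf$, and the curves $(f,u)$, $(w,u)$ and $(w,f)$ are admissible.*

*Proof.* Take $f=\cos t+\frac12\sin^3t$. Since $f'=-(1-\frac34\sin2t)\sin t$, this function is unimodal and decreases on $(0,\pi)$.

Put $N=-Bf-f'$. For large $B$, the function $N$ has exactly two zeros, $t_1\in(0,\pi)$ and $t_2\in(\pi,2\pi)$. Both are simple, and $N>0$ on $(t_1,t_2)$. Moreover, $\int_0^\pi N=2-\frac23B<0$.

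Choose compact intervals $J\subset(0,t_1)$ and $J'\subset(\pi,t_2)$. Consider the smooth functions $U$ on $\mathbb T$ such that:

- $N<U<0$ in the interior of $J$, and $U$ has simple zeros at the ends of $J$;
- $0<U<N$ in the interior of $J'$, and $N-U$ has simple zeros at the ends of $J'$;
- $U>N^+$ outside $J\cup J'$.

Their integrals take every value greater than

$$\int_JN+\int_{\mathbb T\setminus(J\cup J')}N^+ .$$

This bound tends to $\int_0^\pi N<0$ as $J$ and $J'$ exhaust $(0,t_1)$ and $(\pi,t_2)$. We can thus choose $U$ with zero mean.

Define $u$ and $w$, with zero means, by $u'=U$ and $w'=N-U$. Both are unimodal, and $g'=-Bf$. Since $\{u'\le0\}=J\subset(0,\pi)$ and $\{w'\ge0\}=J'\subset(\pi,2\pi)$, the three curves satisfy the first two conditions of admissibility.

To obtain transversality, add $\theta_1\cos t+\theta_2\sin t$ to $u$ and subtract it from $w$. After a linear change of coordinates, each curve has first coordinate $P=f$ or $P=u+w$, which is unimodal and independent of $\theta$. The pairs $t\ne t'$ with $P(t)=P(t')$ form a smooth one-dimensional manifold. On it, the difference of the second coordinates has a nonzero gradient in $\theta$. By Sard's theorem, its zeros are simple for almost every $\theta$, and this is transversality. A small such $\theta$ preserves the other conditions. ∎

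*Proof of Theorem 5.1.* The tree contains guilds $k$, $j=\pi(k)$ and $l$, with $j$ not the root, in one of two positions:

$$\text{(I)}\quad l\ne j,\ \ \pi(l)=\pi(j);\qquad\qquad\text{(II)}\quad l\ne k,\ \ \pi(l)=j.$$

Indeed, (II) occurs if a guild other than the root has two children. Otherwise the root has two children, and (I) occurs because the tree is not a star. Guilds $j$ and $l$ will have many strains. The others, called *simple*, will have one each.

*Step 1: the total biomasses.* With the functions of Lemma 5.2, put $Y_l=-w$. Put $Y_j=g-f$ in case (I) and $Y_j=u$ in case (II).

For each simple guild, introduce an unknown $g_i\in C^2(\mathbb T)$ with zero mean. Put $Y_i=(\exp(\delta g_i)-1)/\delta$, read as $g_i$ when $\delta=0$. For every guild $i$, let $\sigma_i$ be the function $\sum_{\pi(i')=i}Y_{i'}-Y_i$ minus its mean, and let $\sigma_0=0$. Consider the equations

$$
g_k'=\delta\sigma_k-B\sigma_j,\qquad g_i'=\delta(\sigma_i-\sigma_{\pi(i)})\quad(i\text{ simple},\ i\ne k). \tag{5.1}
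$$

For $\delta=0$, they are solved by $g_k=g$ and $g_i=0$ for $i\neq k$. In both cases, this gives

$$\sigma_j=f,\qquad\sigma_{\pi(j)}=u,\qquad\sigma_l=w.$$

The linearization of (5.1) at this solution is triangular, with diagonal operators $\frac d{dt}$ and $\frac d{dt}+B$. These are invertible from zero-mean $C^2$ functions to zero-mean $C^1$ functions. The implicit function theorem gives a nearby solution for small $\delta>0$, which is smooth by (5.1). Fix $\delta$ so small that $(\sigma_j,\sigma_{\pi(j)})$ and $(\sigma_l,\sigma_{\pi(l)})$ are still admissible.

For simple guilds, set $X_i=\exp(\delta g_i)/\delta$. For $i=j,l$, let $X_i$ be $Y_i$ plus a constant that makes it positive. Define $s$ by (2.2) with $y=X$, taking the inputs so large that $s_i\ge1$ for all $i$ and $t$. Then $s_i-\bar s_i=\sigma_i$. Increasing $a_l$ does not change $X$, so we may also assume that

$$
\bar s_l-1>\bar X_n/\nu. \tag{5.2}
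$$

*Step 2: the strains.* For a simple guild, (5.1) reads $X_i'=\rho_e(s_i,s_{\pi(i)})X_i$. Here $\rho_e$ is affine, has the required monotonicity, and vanishes at $(\bar s_i,\bar s_{\pi(i)})$.

For $i=j,l$, first consider the growth rate

$$\rho(\sigma,\eta)=\varepsilon_0(\sigma-\bar s_i)-\exp(\eta)+\overline{\exp(s_{\pi(i)})}.$$

It has zero mean along the curve, so it defines a profile, which we scale to be less than $X_i$. Since $s_{\pi(i)}$ is not constant, Jensen's inequality gives $\rho(1,\bar s_{\pi(i)})>0$ for small $\varepsilon_0>0$. By Lemma 5.1, the rest of $X_i$ is a finite sum of profiles. Each of these profiles, and the first one, becomes a strain $x_e$ with growth rate $\rho_e$.

Let $\chi$ be a smooth bounded function with $\chi'>0$, equal to the identity on an interval containing $0$ and all the values of the $\rho_e$ along the curves. Let $\vartheta$ be smooth and nondecreasing, with $\vartheta(0)=0$, $\vartheta>0$ on $(0,\infty)$ and $\vartheta=1$ on $[1,\infty)$. For small $\varepsilon>0$, the kinetics

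$$\mu_e(\sigma,\eta)=\vartheta(\sigma)\big(D+\varepsilon\chi(\rho_e(\sigma,\eta))\big)$$

satisfy Assumption 2.1. The functions $x_e(\varepsilon t)$ and $s(\varepsilon t)$ solve the biomass equations. They also solve the substrate equations, since $y=X$ and $v_i=\dot X_i+DX_i$. This is a positive nonconstant periodic solution, and its mean methane flow rate is

$$D\bar X_n=D\sum_i(a_i-\bar s_i).$$

*Step 3: the loss of production.* By construction, $\varphi_i(\bar s_{\pi(i)})\le\bar s_i$ for simple guilds, and $\varphi_i(\bar s_{\pi(i)})\le1$ for $i=j,l$. Induction from the root gives $\ell_i\le\bar s_i$ for all $i$, and $\ell_l\le1$. By Theorem 4.1, (4.3) and (5.2),

$$q^*(D)\ge D\sum_i(a_i-\ell_i)\ge D\bar X_n+D(\bar s_l-1)>D\bar X_n/\nu. \qquad ∎$$

## 6 Conclusions

Consider a single module with monotone kinetics and no biomass retention. Theorems 3.1 and 5.1 show that its substrates converge, for all guilds, inputs and initial conditions, if and only if it is a chain or a star. These two shapes include the syntrophic pair and the hydrogen pool shared by several acetogens. For chains, convergence also holds with any guild-dependent retention, and it passes to cascades of such modules.

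When, in addition, the inhibited guilds have a single product, competition selects the most productive steady state at each dilution rate. An operator using a constant dilution rate may then inoculate all available strains and maximize the scalar function (4.1). In single-product webs, the extinction found by Bayen and Gajardo appears as a threshold in the input of the last substrate, beyond which an upstream guild no longer contributes at the optimum.

Several cases remain open. We have not treated stars with both retention and several strains per inhibited guild, nor removal rates above the dilution rate. The periodic solutions of Theorem 5.1 use specially constructed kinetics, and we have not determined whether they can be stable or can occur with Monod-type growth rates.
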